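\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\rGD}{\rho^{\mathrm{GD}}}
\newcommand{\rmin}{\rho^{\mathrm{GD}}_{\min}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Limits of Boosting for the Worst-Case Mixing Time of Glauber Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The boosting theorems of Chen, Feng, Yin and Zhang transfer the spectral gap and the modified log-Sobolev (MLS) constant from a magnetized distribution $\mu^{(\theta)}$ to $\mu$, when $\mu$ is spectrally independent in $\infty$-norm with all fields. We show that the worst-case mixing time does not transfer. For every $\theta\in(0,1)$ and every integer $K\ge1$, we construct a distribution on $\{-1,+1\}^n$ that satisfies this hypothesis with parameter $O_\theta(K)$. The Glauber dynamics on $\mu^{(\theta)}$ mixes in $O(n\log n)$ steps under every pinning, while the Glauber dynamics on $\mu$ needs $\Omega(n^{K+1})$ steps. This matches the upper bound obtained through the spectral gap, up to a factor $O(\log^2 n)$.

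We also construct two-spin systems with non-uniform interactions whose MLS constants are $\Omega(1/n)$ under every pinning, and whose mixing time jumps from $O(n\log n)$ to $\Theta(n^{3/2}/\sqrt{\log n})$ between $\mu^{(\theta)}$ and $\mu$. They attain the mixing bound given by MLS boosting up to a constant factor. All our examples have hard constraints and very small marginals.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{two-spin system} on a set $V$ of $n$ sites is given by local fields $\lambda_v>0$ and pair activities $\beta_{uv}\ge 0$. We identify a configuration in $\{-1,+1\}^V$ with the set $S\subseteq V$ of sites with spin $+1$, and call these sites \emph{occupied}. The Gibbs distribution is
\[
\mu(S)\propto\prod_{v\in S}\lambda_v\prod_{\{u,v\}\subseteq S}\beta_{uv}.
\]
Positive activities give an Ising model with non-uniform couplings, and $\beta_{uv}=0$ is a hard-core constraint.

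For any distribution $\mu$ on $\{-1,+1\}^V$, a step of the \emph{Glauber dynamics} chooses a uniformly random site and resamples its spin given all other spins. We write $\Tmix(\mu)$ for the number of steps needed to come within total variation distance $1/4$ of $\mu$ from the worst feasible start. If $\rGD(\mu)$ is the modified log-Sobolev (MLS) constant of the chain and $\mu_{\min}$ is the least positive probability, then \cite{BT06}
\begin{equation}\label{eq:mls-mix}
\Tmix(\mu)=O\left(\frac{1}{\rGD(\mu)}\log\log\frac{4}{\mu_{\min}}\right).
\end{equation}

\emph{Boosting} bounds $\Tmix(\mu)$ by comparing $\mu$ with a more biased distribution. For $\bphi\in\mathbb{R}_{>0}^V$, let $\mu^{(\bphi)}(S)\propto\mu(S)\prod_{v\in S}\phi_v$, and write $\mu^{(\theta)}$ when $\bphi\equiv\theta$. A \emph{pinning} $\sigma$ is a feasible assignment of spins to some of the sites, and $\pi^\sigma$ denotes $\pi$ conditioned on $\sigma$, viewed as a distribution on $\{-1,+1\}^V$. Put
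\[
\rmin(\pi)\triangleq\min_\sigma\rGD(\pi^\sigma),\qquad \Tmax(\pi)\triangleq\max_\sigma\Tmix(\pi^\sigma).
\]
Chen, Feng, Yin and Zhang introduced boosting for the spectral gap in \cite{CFYZ21a}. In \cite{CFYZ21b} they proved that $\rGD(\mu)=\Omega(\rmin(\mu^{(\theta)}))$ for fixed $\theta\in(0,1)$, provided that $\mu$ is $O(1)$-spectrally independent in $\infty$-norm with all fields (Definition~\ref{def:SI}). They deduced $O(n\log n)$ mixing for the Ising model in the uniqueness regime, with an extra factor $\lambda_{\max}/\lambda_{\min}$.

That factor arises because the theorem takes an MLS constant as its input. The biased Ising model used in \cite{CFYZ21b} mixes in $O(n\log n)$ steps by path coupling, however uneven its fields are, but its MLS constant is harder to estimate. The factor has since been removed for the Ising model by other entropy estimates (see \cite{AJKPV21,CE22}), and MLS boosting has been extended to one-sided fields under a marginal stability condition \cite{CFYZ22}. For monotone systems started from the top configuration, Feng and Yang \cite{FY25} proved a boosting theorem that takes a mixing time as its input.

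This leaves the question of whether the general theorem of \cite{CFYZ21b} can be improved in the same way. Under its hypothesis, does $\Tmax(\mu^{(\theta)})=O(n\log n)$ imply near-linear mixing for $\mu$? The answer is no, even for two-spin systems and even when the MLS constants are $\Omega(1/n)$.

\begin{theorem}\label{thm:spin}
For every $\theta\in(0,1)$ there are infinitely many $n$ for which some two-spin system on $n$ sites has a Gibbs distribution $\mu$ with the following properties. The implicit constants depend only on $\theta$.
\begin{enumerate}
\item $\mu$ is $5$-spectrally independent in $\infty$-norm with all fields.
\item $\rmin(\mu^{(\theta)})=\Omega(1/n)$ and $\rmin(\mu)=\Omega(1/n)$.
\item $\Tmax(\mu^{(\bphi)})=O(n\log n)$ for every $\bphi\in(0,\theta]^V$.
\item $\Tmix(\mu)=\Theta\big(n\log\log\frac{1}{\mu_{\min}}\big)=\Theta\big(n^{3/2}/\sqrt{\log n}\big)$.
\end{enumerate}
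\end{theorem}

On these systems, the mixing bound that follows from MLS boosting and \eqref{eq:mls-mix} is attained up to a constant factor. Since $\theta$ may be any constant below $1$, an arbitrarily small fixed change of the field changes the exponent of the mixing time.

\subsection{Results for general distributions}

Spectral independence was introduced in \cite{ALO20}. We use the following form.

\begin{definition}[\cite{CFYZ21b}]\label{def:SI}
For a distribution $\pi$ and sites $u\ne v$, let
\[
\Psi_\pi(u,v)=\Pr_{\pi}[v\in S\mid u\in S]-\Pr_\pi[v\in S\mid u\notin S],
\]
or $0$ if the spin at $u$ is deterministic. A distribution $\mu$ is \emph{$\eta$-spectrally independent in $\infty$-norm with all fields} if $\sum_{v\ne u}|\Psi_{\mu^{(\bphi)}}(u,v)|\le\eta$ for all $u\in V$ and all $\bphi\in\mathbb{R}_{>0}^V$.
\end{definition}

For such $\mu$, the theorem of \cite{CFYZ21b} gives $\rGD(\mu)\ge(\theta/\e)^{\eta+3}\rmin(\mu^{(\theta)})$. Pinnings are limits of fields, so \cite[Theorem~1.9]{CFYZ21a} also applies. It states that the spectral gap for $\mu$ is at least $(\theta/2)^{2\eta+7}$ times the least spectral gap over all pinnings of $\mu^{(\theta)}$. By the standard inequalities between relaxation and mixing times \cite[Chapter~12]{LP17},
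\begin{equation}\label{eq:gap-route}
\Tmix(\mu)\le C(\theta,\eta)\cdot\Tmax(\mu^{(\theta)})\cdot\log\frac{4}{\mu_{\min}}.
\end{equation}
A boosting theorem for mixing times would replace the last factor by $\log\log(4/\mu_{\min})$ or by a power of $\log n$. Our main result shows that \eqref{eq:gap-route} is already nearly optimal.

\begin{theorem}[lower bound for boosting]\label{thm:general}
Let $\theta\in(0,1)$ and let $K\ge1$ be an integer. For all sufficiently large $n$ and every integer $L$ with $\sqrt n\le L\le n^K$, there is a distribution $\mu$ on $\{-1,+1\}^V$ with $|V|=n$ such that:
\begin{enumerate}
\item $\mu$ is $\eta$-spectrally independent in $\infty$-norm with all fields, where $\eta\le C_\theta K$;
\item $\Tmax(\mu^{(\bphi)})=O(n\log n)$ for every $\bphi\in(0,\theta]^V$;
\item $\Tmix(\mu)=\Omega(nL)$, while $\log(1/\mu_{\min})=O(L\log n)$.
\end{enumerate}
Here $C_\theta$ depends only on $\theta$, and the implicit constants depend only on $\theta$ and $K$.
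\end{theorem}

Thus \eqref{eq:gap-route} is tight up to a factor $O(\log^2n)$ throughout this range of $L$. The choice $L=\lceil n/\log n\rceil$ gives mixing time $\Omega(n^2/\log n)$ with $\mu_{\min}=\e^{-O(n)}$. The choice $L=n^K$ shows that the mixing time can lose a factor $n^{\Omega_\theta(\eta)}$, where the spectral gap and the MLS constant lose only a constant.

The theorem also separates the Glauber dynamics from the \emph{field dynamics} of \cite{CFYZ21a}. For monotone systems started from the top configuration, the Glauber mixing time is at most the product of the field dynamics mixing time and the worst pinned mixing time for $\mu^{(\theta)}$, at suitable accuracies \cite[Theorem~1.9]{FY25}. In our examples the field dynamics mixes in $O(1)$ steps (Lemma~\ref{lem:sparse}), so this product is $O(n\log n)$. Hence that comparison does not extend to worst-case mixing times of general distributions.

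The closest earlier examples that we know concern the sensitivity of mixing times. Ding and Peres \cite{DP13} showed that a bounded change of conductances can change the order of the mixing time of a random walk on a graph; see also Hermon and Peres \cite{HP18}. We borrow their idea that a bounded perturbation can shift a drift and thereby steer a walk through a slow region. In our setting the perturbation must be an external field, and the fast chain must remain fast under \emph{every} pinning. The second requirement is the main difficulty, because a pinning can also steer the chain.

\subsection{Open problems}

Our examples put almost all their mass on one configuration, and they mix slowly from very unlikely starts. Small marginals cannot be avoided in Theorem~\ref{thm:spin}. Guo and Pan \cite{GP26} show that a pairwise system satisfies approximate tensorization of entropy if, under all pinnings, it is spectrally independent, has connected support and has marginals bounded below. Such a system mixes in $O(n\log n)$ steps. We do not know whether mixing times can be boosted for general distributions with bounded marginals.

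In our examples $\mu^{(\theta)}$ does not satisfy Dobrushin's condition. Does that condition for $\mu^{(\theta)}$, together with spectral independence with all fields, give near-linear mixing for $\mu$?

Finally, the exponent in Theorem~\ref{thm:general} grows with $\eta$. We do not know whether the loss can be superpolynomial for fixed $\eta$.

\section{Proof outline}

We outline the proof of Theorem~\ref{thm:general}. Theorem~\ref{thm:spin} uses a simpler version of the same mechanism and is proved in Section~\ref{sec:spin}.

Given $\theta,K,n,L$, Section~\ref{sec:relay} defines a distribution $\mu$, which we call the \emph{relay distribution}. We prove three lemmas about it.

\begin{lemma}\label{lem:size}
Every feasible configuration has $O_\theta(K)$ occupied sites, and $\log(1/\mu_{\min})=O(L\log n)$.
\end{lemma}

\begin{lemma}\label{lem:fast}
For every $\bphi\in(0,\theta]^V$, we have $\Tmax(\mu^{(\bphi)})=O(n\log n)$.
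\end{lemma}

\begin{lemma}\label{lem:slow}
We have $\Tmix(\mu)=\Omega(nL)$.
\end{lemma}

A bound on the number of occupied sites implies spectral independence with all fields (Lemma~\ref{lem:sparse}), so these lemmas prove Theorem~\ref{thm:general}. They are proved in Sections~\ref{sec:relay}, \ref{sec:fast} and~\ref{sec:slow}.

\subsection{Slow mixing without a bottleneck}

Measure time so that each site is updated at rate $1$. A bounded group of tokens, the \emph{relay}, travels along a line of $L$ slots. Tokens at the rear die at rate $1$. Each empty slot at the front can be filled by any one of $\sqrt n$ sites, so it is filled almost at once. The relay is therefore unlikely to run out of tokens. The weight of the configuration increases steeply along the line, so the relay does not move backwards. We can have $L$ much larger than $n$ because sites are reused, and the position is determined by several tokens jointly.

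\subsection{Detecting the field under pinnings}

Each token carries a \emph{deadline}, a slot at most $O(\log n)$ ahead, and new tokens normally inherit it. The relay cannot pass its deadline. The deadline is extended by $A$ slots when a prescribed class of $z$ auxiliary sites, called \emph{coins}, is fully occupied at the right moment. A field $\theta$ makes this event less likely by a factor of roughly $\theta^z$. We choose $z$ and $A$ so that the deadline outruns the relay under $\mu$, but is reached within $O(\log n)$ slots under $\mu^{(\theta)}$.

Pinnings cannot imitate the larger field. A coin is occupied only if its own last update succeeded, and our bound on that probability holds whichever sites are pinned to $-1$. Only $O(1)$ coins can be pinned to $+1$, and nearby slots use different classes of coins, so these pins give only $O(1)$ extensions.

\section{Definitions and Preliminaries}

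Throughout, $n$ is sufficiently large. Implicit constants may depend on $\theta$ and $K$, but not on $L$, the fields, the pinning or the initial state.

\subsection{Entropy and sparse distributions}

For $f>0$, let $\Ent_\nu[f]=\E_\nu[f\log f]-\E_\nu[f]\log\E_\nu[f]$, and let $J(x,y)=(x-y)\log(x/y)$. If $P^{\mathrm{GD}}$ is the transition matrix of the Glauber dynamics on $\nu$, then $\rGD(\nu)$ is the largest $\rho$ such that, for all $f>0$,
\begin{equation}\label{eq:mls-def}
\rho\,\Ent_\nu[f]\le\frac12\sum_{S,S'}\nu(S)P^{\mathrm{GD}}(S,S')\,J(f(S),f(S')).
\end{equation}
A step of the field dynamics keeps each occupied site fixed independently with probability $1-\theta$, and resamples all other sites from $\mu^{(\theta)}$ conditioned on the fixed ones.

\begin{lemma}\label{lem:sparse}
Suppose that every set in the support of $\mu$ has size at most $r$. Then $\mu$ is $(2r-1)$-spectrally independent in $\infty$-norm with all fields, and its field dynamics mixes in $O(\theta^{-r})$ steps.
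\end{lemma}

\begin{proof}
Fields do not change the support. For $\pi=\mu^{(\bphi)}$ and a site $u$ whose spin is not deterministic,
\[
\sum_{v\ne u}|\Psi_\pi(u,v)|\le\E_\pi\big[|S|-1\mid u\in S\big]+\E_\pi\big[|S|\mid u\notin S\big]\le2r-1.
\]
With probability at least $\theta^r$, a step of the field dynamics fixes no site and so forgets the current state.
\end{proof}

\subsection{The truncated dynamics}

Both constructions have the form $\mu\propto w$, where $w(\emptyset)=1$ and $0\le w(S)\le w(S\setminus\{v\})$ for all $v\in S$. For $v\in S$, define the \emph{ratio}
\[
r(S,v)\triangleq w(S)/w(S\setminus\{v\})\in[0,1],
\]
with $r(S,v)=0$ if $w(S)=0$. Each construction has a small parameter $\eps$, and we call $v$ \emph{cold} in $S$ if $r(S,v)\le\eps$.

Fix $\bphi\in(0,1]^V$ and a pinning $\sigma$. We always write $P$ for the set of sites pinned to $+1$. An update of an unpinned site $v$ in state $S$ draws a uniform \emph{mark} from $[0,1]$. It leaves $v$ occupied exactly when the mark is below
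\[
\frac{\phi_v r}{1+\phi_v r}\le\frac12,\qquad\text{where } r=r(S\cup\{v\},v).
\]
The \emph{truncated dynamics} replaces this threshold by $0$ whenever $r\le\eps$. Using the same sites and marks, the Glauber dynamics and the truncated dynamics agree for $T$ steps with probability at least $1-T\eps$.

We usually run the truncated dynamics in continuous time, with an independent rate-$1$ Poisson clock at each site. We say that a site \emph{is born} or \emph{dies} when it becomes occupied or unoccupied.

A \emph{simple class} is a set $\cC$ of configurations that the truncated dynamics cannot leave and that has the following form. There are $O(1)$ disjoint sets $U_i$ of unpinned sites such that:
\begin{itemize}
\item every $S\in\cC$ is the union of $P$ and its parts $S\cap U_i$;
\item on $\cC$, the update rule at a site of $U_i$ depends only on $S\cap U_i$;
\item for each $i$, either $|U_i|=O(1)$, or $|S\cap U_i|\le1$ for all $S\in\cC$. In the latter case the part is called a \emph{star}.
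\end{itemize}

\begin{lemma}\label{lem:transfer}
Let $\tau\ge1$ satisfy $n\tau\eps=o(1)$, and consider the truncated dynamics in continuous time.
\begin{enumerate}
\item Suppose that there is a simple class that, from every start, contains the state at time $\tau$ with probability at least $0.95$. Then $\Tmix((\mu^{(\bphi)})^\sigma)=O(n\tau)$.
\item Suppose that nothing is pinned, that $\emptyset$ is absorbing, and that from some start the state at time $\tau$ is nonempty with probability at least $0.9$. Then $\Tmix(\mu^{(\bphi)})\ge n\tau/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of clock rings by time $\tau$ lies in $[n\tau/2,2n\tau]$ with probability $1-o(1)$.

For (1), run two copies of the discrete truncated dynamics independently for $\lceil2n\tau\rceil$ steps. Both are then in the class with probability at least $0.9-o(1)$. From then on, let both copies update the same part at each step, and keep a part equal in the two copies once it agrees.

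Given that a star $U_i$ is updated, it is empty afterwards with probability at least $1/(2|U_i|)$, whatever its state was. We can therefore empty it in both copies with probability at least $1/(2n)$ per step. On a part of bounded size, use the same sites and marks in both copies. Then $|U_i|$ consecutive updates of the part empty it in both copies with probability at least $(2|U_i|)^{-|U_i|}$. So the copies meet within $O(n)$ further steps with probability at least $0.95$. The corresponding Glauber chains differ with probability at most $0.15+o(1)<1/4$.

For (2), consider the Glauber dynamics after $\lfloor n\tau/2\rfloor$ steps. It is nonempty with probability at least $0.9-o(1)$ from the given start, and with probability $o(1)$ from $\emptyset$. These two laws cannot both be within $1/4$ of the stationary distribution.
\end{proof}

\subsection{Walks with positive drift}

\begin{lemma}\label{lem:drift}
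For every bounded random variable $\xi$ with $\E[\xi]>0$ there is $\gamma=\gamma(\xi)>0$ with the following property. Let $G_0,\dots,G_k$ be an adapted sequence in $\mathbb{R}\cup\{+\infty\}$ with $G_0\ge g_1$. Suppose that, as long as the sequence has stayed above $g_0$, the conditional law of $G_{i+1}$ stochastically dominates that of $\min\{G_i+\xi,g_1\}$, with $\xi$ independent of the past. Then
\[
\Pr\Big[\min_{i\le k}G_i\le g_0\Big]\le(k+1)\,\e^{-\gamma(g_1-g_0)}.
\]
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $\E[\e^{-\gamma\xi}]\le1$. Until the sequence first drops to $g_0$ or below, the conditional expectation of $\e^{-\gamma G_{i+1}}$ is at most $\e^{-\gamma G_i}+\e^{-\gamma g_1}$. Stop at that time or at time $k$, and apply Markov's inequality.
\end{proof}

\section{The Relay Distribution}\label{sec:relay}

In this section we define the distribution for Theorem~\ref{thm:general} and prove Lemma~\ref{lem:size}.

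\subsection{Parameters}

Choose an integer $M=M(\theta)\ge1$ with $(\e(M+1))^5\theta^M\le1/2$. Define the constants
\begin{gather*}
a=6K+1,\qquad b=2K+1,\qquad c=a+b+1,\qquad z=2cM,\qquad \Gamma=\binom{z+2c}{2c},\\
p=\tfrac13z^{-z}\Gamma^{-5},\qquad q=(\theta/z)^z,\qquad A=\lceil3b/p\rceil+2,\qquad D=(b+1)z+c.
\end{gather*}
Since $\Gamma\le(\e(M+1))^{2c}$, $A\le6b/p$ and $c\ge11$, we have
\begin{equation}\label{eq:Aq}
Aq\le18b\,\Gamma^5\theta^z\le18c\cdot4^{-c}\le\frac1{300}.
\end{equation}
Let $\xi$ equal $A-2$ with probability $p$, and $-2b$ otherwise. Then $\E[\xi]\ge b>0$, and we take $\gamma=\gamma(\xi)$ from Lemma~\ref{lem:drift}. The remaining parameters depend on $n$:
\[
m=\Big\lceil\frac{K+1}{\gamma}\log n\Big\rceil,\qquad W=\lceil\log^2n\rceil,\qquad N=\lceil n^{1/2}\rceil,\qquad Q=\lceil n^{1/3}\rceil,\qquad\eps=n^{-K-2}.
\]

\subsection{Sites and feasible configurations}

The elements of $[L]$ are called \emph{slots}. We label them so that a few nearby labels determine the position.

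\begin{lemma}\label{lem:code}
There are $g_1,\dots,g_L\in[Q]$ such that the labels $\ell_t=(t\bmod2W,\,g_t)$ have the following property. If $I,I'\subseteq[L]$ both have size $a$ and diameter less than $W$, and $\{\ell_t:t\in I\}=\{\ell_t:t\in I'\}$, then $I=I'$.
\end{lemma}

\begin{proof}
Choose the $g_t$ independently and uniformly. If $I\neq I'$ have the same labels, match their elements by residue modulo $2W$. Any two of the resulting displacements are multiples of $2W$ that differ by less than $2W$. Hence $I'=I+d$ for a nonzero multiple $d$ of $2W$. Such sets are disjoint, so their labels agree with probability $Q^{-a}$. There are at most $2L^2W^a$ choices of $(I,d)$, and $2L^2W^aQ^{-a}\le2W^an^{-1/3}<1$.
\end{proof}

The \emph{relay sites} are the elements of $(\mathbb{Z}_{2W}\times[Q])\times\{0,\dots,m\}\times[N]$. There are also $W$ disjoint classes $C_t$, indexed by $t$ modulo $W$, each consisting of $z$ sites called \emph{coins}. This gives $O(n^{5/6}\log^3n)$ sites. We reach $n$ by adding sites that are never occupied.

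A \emph{token} is a triple of integers $(t,h,i)$ with $t\in[L]$, $t\le h\le t+m$ and $i\in[N]$. It has slot $t$ and \emph{deadline} $h$, and it occupies the relay site $(\ell_t,h-t,i)$.

\begin{definition}[relay]
A \emph{relay} is a set of $k\ge a$ tokens with slots $t_1<\dots<t_k$ such that
\[
t_k\le t_a+b\qquad\text{and}\qquad t_k-t_1<W.
\]
Its first $a$ tokens are \emph{old} and the others are \emph{young}. The token in slot $t_a$ is the \emph{anchor}.
\end{definition}

The tokens of a relay have distinct labels, and any subset of a relay with at least $a$ tokens is again a relay. Moreover, for relays $R$ and $R'$,
\begin{equation}\label{eq:nested}
\text{if every site of $R$ is a site of $R'$, then $R\subseteq R'$.}
\end{equation}
To see this, take any $a$ tokens of $R$ and the tokens of $R'$ on the same sites. By Lemma~\ref{lem:code} they have the same set of slots. These slots have distinct labels, so tokens on the same site have the same slot, and are therefore equal.

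A configuration is \emph{feasible} if it has the form $S=X\cup Y$, where $Y$ is a set of at most $z$ coins, and $X$ is either a set of fewer than $a$ relay sites or the set of sites of a relay. In the second case the relay is unique by \eqref{eq:nested}. Subsets of feasible configurations are feasible.

\subsection{Weights}

Infeasible configurations have weight $0$. If $S=X\cup Y$ is feasible and $|X|<a$, let
\[
w(S)=\eps^{|X|+(b+1)|Y|}.
\]
Otherwise, let the anchor have slot $t$ and deadline $h$. Define the \emph{target deadline}
\[
h^*\triangleq\begin{cases}\min\{h+A,\,t+m\}&\text{if }Y=C_{t-1},\\ h&\text{otherwise,}\end{cases}
\]
so that $h\le h^*\le t+m$. A young token is \emph{fresh} if its deadline is $h^*$, and \emph{stale} otherwise. Let $s(S)$ be the number of stale tokens, and let $E(S)=\sum_{j=1}^a(L+1-t_j)$. We set
\[
w(S)=\eps^{D\,E(S)}\cdot\eps^{\,s(S)+(b+1)|Y\setminus C_t|}\cdot z^{-|Y\cap C_t|}.
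\]
The relay distribution is $\mu\propto w$.

\begin{lemma}\label{lem:ratios}
Let $S$ be feasible and let $v\in S$. If $v$ is the site of a fresh token, then $r(S,v)=1$. If $S$ has an anchor in slot $t$ and $v\in C_t$, then $r(S,v)=1/z$. In all other cases $v$ is cold in $S$.
\end{lemma}

\begin{proof}
If $S$ has no relay, the claim is immediate. Put $E=0$ on such configurations. Then every feasible $S$ satisfies
\[
\eps^{D\,E(S)+D-1}\le w(S)\le\eps^{D\,E(S)}.
\]
Now suppose that $S$ has a relay.

Removing an old token either destroys the relay or makes a token in a later slot old. In both cases $E$ drops by at least $1$, so the ratio is at most $\eps$. Removing a young token changes neither the old tokens nor $h^*$. The ratio is then $1$ for a fresh token and $\eps$ for a stale one.

If $v\in C_t$, neither $Y$ nor $Y\setminus\{v\}$ equals $C_{t-1}$, so the ratio is $1/z$. Removing any other coin changes $s$ by at most $b$, so the ratio is at most $\eps^{b+1}\eps^{-b}$.
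\end{proof}

By Lemma~\ref{lem:ratios} and \eqref{eq:nested}, the truncated dynamics with fields $\bphi$ has exactly the following transitions at unpinned sites. In (T1)--(T3) there is a relay, and $t$ is the slot of its anchor.
\begin{enumerate}[label=(T\arabic*)]
\item Each old token dies at rate $1$. If there is a young token, the first one becomes the anchor. We call this an \emph{advance}; it increases $t$ by between $1$ and $b$. If there is no young token, the relay \emph{collapses}.
\item A fresh token on site $v$ dies at rate $1/(1+\phi_v)$, and a stale token dies at rate $1$. If the slot $t'\in(t,t+b]$ is empty and $t'\le\min\{h^*,L,t_1+W-1\}$, then each token $(t',h^*,i)$ is born at rate $\phi_v/(1+\phi_v)$, where $v$ is its site.
\item A coin $v\in C_t$ dies at rate $z/(z+\phi_v)$, and is born at rate $\phi_v/(z+\phi_v)$ provided that $|Y|<z$. Every other coin dies at rate $1$.
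\item If there is no relay, every occupied site dies at rate $1$ and nothing is born.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
A feasible set has at most $a+b+z\le(2M+1)(8K+3)$ elements, so there are $n^{O(1)}$ feasible sets. Each has weight between $\eps^{D(aL+1)}$ and $1$.
\end{proof}

\section{Rapid Mixing of the Magnetized Distribution}\label{sec:fast}

In this section we prove Lemma~\ref{lem:fast}. Fix $\bphi\in(0,\theta]^V$, a pinning and an initial state, and run the truncated dynamics in continuous time.

\begin{claim}\label{claim:short}
If the initial state has an anchor in slot $t_0$, then with probability at least $0.99$ the anchor never reaches a slot $t\ge t_0+3m$.
\end{claim}

\begin{proof}
Call a slot $t\in[t_0,t_0+3m)$ \emph{lucky} if at some moment the anchor is in slot $t$ and $Y=C_{t-1}$. Since $3m<W$, the classes $C_{t-1}$ of these slots are distinct. At most $z$ of them contain an initially occupied coin; this includes all coins pinned to $+1$.

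Consider any other slot $t$ in this range. Until the anchor passes $t$, coins of $C_{t-1}$ can be born only while the anchor is in slot $t-1$. So $t$ can be lucky only if the anchor visits $t-1$, that visit ends, and all of $C_{t-1}$ is occupied when it ends. The visit ends at the first clock ring of an unpinned old token. Given the history up to the start of the visit, its length is therefore independent of the subsequent clocks and marks of the coins. Each coin of $C_{t-1}$ must be updated during the visit, and its last mark must be at most $\theta/z$. Hence $t$ is lucky with probability at most $q$. By Markov's inequality, with probability at least $0.99$ there are at most $z+300mq$ lucky slots.

Now follow the largest deadline of any token seen so far. Initially it is at most $t_0+b+m$. During a visit to a slot the anchor is a fixed token, with some deadline $h$. Tokens born during the visit have deadline at most $h+A$, and exactly $h$ if the slot is not lucky. Thus the largest deadline grows by at most $A$ per lucky slot.

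A token's slot is at most its deadline. On the event above, the first anchor in a slot $t\ge t_0+3m$ would therefore satisfy
\[
t\le t_0+b+m+A(z+300mq)\le t_0+2m+b+Az,
\]
by \eqref{eq:Aq}. This is impossible for large $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
While there is an unpinned old token, an advance or a collapse occurs at rate at least $1$. By Claim~\ref{claim:short}, with probability at least $0.99-o(1)$ there is no unpinned old token at time $6m$. We show that the chain then enters a simple class, independent of the start, in expected time $O(1)$.

Suppose first that $P$ contains fewer than $a$ relay sites. Any relay would have an unpinned old token, so there is no relay. By (T4) the $O(1)$ unpinned occupied sites die, and the chain enters the simple class $\{P\}$.

Otherwise $P$ has its own relay, which by \eqref{eq:nested} is always contained in the current relay. Since all old tokens are pinned, they are the old tokens of $P$, and the anchor slot $t$ no longer changes. The unpinned coins outside $C_t$ die at rate $1$ and never return. Once they are gone, $Y=C_{t-1}$ holds if and only if $C_{t-1}\subseteq P$, so $h^*$ is constant and determined by $P$. The unpinned stale tokens then die at rate $1$ and never return.

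After this, the state consists of $P$, some unpinned coins of $C_t$, and at most one unpinned fresh token in each of the slots $t+1,\dots,t+b$. By (T2) and (T3) these states form a simple class, with one part of size at most $z$ and at most $b$ stars.

In both cases Lemma~\ref{lem:transfer}(1) applies with $\tau=6m+O(1)=O(\log n)$.
\end{proof}

\section{Slow Mixing of the Original Distribution}\label{sec:slow}

In this section we prove Lemma~\ref{lem:slow}. Take $\bphi\equiv1$ and no pinning. Start the truncated dynamics from the tokens $(t,m,1)$, $1\le t\le a+b$, with no coins.

Let $t$ be the current anchor slot, let $H$ be the least deadline among the anchor and the young tokens, and let $G=H-t$. Since $h^*\ge H$, the value $H$ never decreases while the relay exists. Call a configuration \emph{safe} if it has a relay and
\[
G>3b,\qquad t-t_1<W-3b,\qquad t+3b\le L.
\]
The initial state is safe. Starting from a safe configuration, and until the third advance or a collapse, every empty slot among the $b$ slots after the anchor is filled at rate $N/2$. This follows from (T2).

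Call a transition \emph{slow} unless it is the birth of a token. The slow transitions other than deaths of coins have total rate at most $a+b+1=c$. So all slow transitions together have rate at most $c+|Y|\le c+z$.

\subsection{Extending the deadline}

We divide the trajectory into \emph{rounds}. A round that starts with the anchor in slot $t$ has the following \emph{script} of slow transitions:
\begin{enumerate}[label=(\roman*)]
\item the coins present at the start die, one after another;
\item the $z$ coins of $C_t$ are born, one after another;
\item an old token dies;
\item the stale tokens die, one after another;
\item an old token dies.
\end{enumerate}
A slow transition \emph{follows the script} if it is of the next required type and it occurs while all $b$ slots after the anchor are occupied. The round ends in failure at the first slow transition that does not follow the script, and in success when the script is completed. A round contains between $1$ and $2z+b+2$ slow transitions, and at most two deaths of old tokens.

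\begin{claim}\label{claim:round}
A round that starts in a safe configuration succeeds with probability at least $p$. If $G$ and $G'$ are the values at its start and end, then $G'\ge\min\{G+A-2,\,m-1\}$ after a success, and $G'\ge G-2b$ after a failure without collapse.
\end{claim}

\begin{proof}
The bound after a failure holds because $H$ does not decrease. In a successful round, after (iii) the anchor is in slot $t+1$ and $Y=C_t$. So $h^*\ge\min\{H+A,\,t+1+m\}$, where $H$ is the value at the start. Just before (v), all $b$ young tokens have this deadline $h^*$. After (v) the anchor is in slot $t+2$. This gives the bound on $G'$.

Before each slow transition, the empty slots are all filled first with probability at least $1-2b(c+z)/N$. Over the whole script this costs a factor $1-o(1)$. When all $b$ slots are occupied, only slow transitions are possible, and we compare their rates.

When $j$ coins are present, they die at total rate at least $j/2$. So stage (i) has probability at least
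\[
\prod_{j=1}^z\frac{j}{j+2c}=\Gamma^{-1}.
\]
Stage (ii) has probability at least
\[
\prod_{j=0}^{z-1}\frac{(z-j)/(z+1)}{j+c}\ge(z+1)^{-z}\,\Gamma^{-1}\ge\e^{-1}z^{-z}\,\Gamma^{-1}.
\]
Stages (iii) and (v) each have probability at least $1/(z+c)\ge\Gamma^{-1}$. Since $b\le c$ and $2c\le z$, stage (iv) has probability at least
\[
\prod_{j=1}^b\frac{j}{z+c}\ge\binom{z+2c}{b}^{-1}\ge\Gamma^{-1}.
\]
The product of these bounds is at least $(1-o(1))\,\e^{-1}z^{-z}\Gamma^{-5}\ge p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slow}}

Run $L_0=\lfloor L/(4b)\rfloor$ rounds, stopping early if a round ends in an unsafe configuration. Throughout, $t+3b\le a+L/2+3b\le L$. We show that each of the other three reasons for stopping has probability $o(1)$.

\emph{The relay collapses.} Let $j$ be the number of young tokens, and regard a collapse as a step from $j=0$ to $j=-1$. While $0\le j<b$, it increases at rate at least $N/2$ and decreases at rate at most $c$. So $(2c/N)^j$ is a supermartingale in this range, and an excursion from $b-1$ reaches $-1$ before $b$ with probability at most $(2c/N)^b$. Each excursion starts with a slow transition, so there are $O(L)$ excursions. The total probability is $O(n^{K-b/2})=o(1)$.

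\emph{The distance $t-t_1$ reaches $W-3b$.} When the token in slot $t_1$ became old, or at the start if it was old then, the anchor slot was at most $t_1+a$. So this token has survived at least $(W-3b-a)/b$ advances as an old token. Each advance removes a uniformly random old token, and at most $a+2L_0$ tokens are ever old. The probability is at most
\[
(a+2L_0)(1-1/a)^{(W-3b-a)/b}=o(1).
\]

\emph{The value $G$ drops to $3b$ or below.} Let $G_i$ be its value after $i$ rounds, and set $G_i=+\infty$ once a round has ended in one of the previous two ways. We have $G_0=m-a$. By Claim~\ref{claim:round}, Lemma~\ref{lem:drift} applies with $g_0=3b$ and $g_1=m-a$. The probability is at most $(L+1)\e^{-\gamma(m-a-3b)}=O(1/n)$.

Hence the relay survives $L_0$ rounds with probability $1-o(1)$. Each round contains a slow transition, and these occur at rate at most $c+z$. So the state is nonempty at time $\tau=L_0/(2(c+z))$ with probability $1-o(1)$. Since $n\tau\eps\le1/n$, Lemma~\ref{lem:transfer}(2) gives $\Tmix(\mu)\ge n\tau/2=\Omega(nL)$. \qed

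\section{Construction for Two-Spin Systems}\label{sec:spin}

In this section we prove Theorem~\ref{thm:spin}. All parameters are chosen anew. Since $\theta<1$, there are positive integers $A,B$ with
\begin{equation}\label{eq:AB}
\frac{\theta}{4(1+\theta)}<\frac{B}{A+B}<\frac18.
\end{equation}
Let $\xi$ equal $A$ with probability $1/8$, and $-B$ otherwise. Then $\E[\xi]>0$, and we take $\gamma=\gamma(\xi)$. For a large integer $L$, put
\[
m=\lceil2\gamma^{-1}\log L\rceil,\qquad N=100L,\qquad n=Lm(N+1),\qquad\eps=n^{-4},\qquad\eps_t=\eps^{3^{L-t}}.
\]
Note that $L=\Theta(\sqrt{n/\log n})$.

\subsection{The system}

For each \emph{level} $t\in[L]$ and \emph{height} $k\in[m]$ there are $N$ \emph{fast} sites and one \emph{slow} site at $(t,k)$. The \emph{children} of a site at $(t,k)$ are the fast sites at $(t+1,k-B)$ and the slow site at $(t+1,k+A)$, whenever these exist. A fast site at $(t,k)$ and the slow site at $(t,k+A+B)$ are \emph{siblings}. A site at level $t$ has local field $\eps_t$, and
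\[
\beta_{uv}=\begin{cases}1/\eps_t&\text{if one of $u,v$ is at level $t$ and is a child of the other},\\1&\text{if $u,v$ are siblings},\\0&\text{otherwise}.\end{cases}
\]
Let $w(S)$ be the resulting product of fields and activities.

A feasible set meets at most two consecutive levels. It has at most two sites in each level, and two such sites are siblings. Siblings have different heights, so they have no common child. Therefore every nonempty feasible set is of one of two kinds:
\begin{itemize}
\item a \emph{family}, which consists of a \emph{head} at some level $t$, at most one of its fast children, and possibly its slow child. Its weight is $\eps_t$.
\item a \emph{sibling pair} at some level $t$. Its weight is $\eps_t^2$.
\end{itemize}
Feasible sets have size at most $3$, so Lemma~\ref{lem:sparse} proves part (1) of the theorem.

A child in a family has ratio $1$. A head with $j\le2$ occupied children has ratio $\eps_t^{1-j/3}$, and $j\geq1$ requires $t<L$. A member of a sibling pair has ratio $\eps_t$. So heads and members of sibling pairs are cold, and they satisfy
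\begin{equation}\label{eq:cold}
r(S,v)\le\min\{\eps,\,w(S)^{1/3}\}.
\end{equation}
In the truncated dynamics, unpinned cold sites die at rate $1$, and only children of the current head are born.

Given a pinning, let $\cC=\{P\}$ if $P$ is empty or a sibling pair. If $P$ is a family, let $\cC$ consist of the families that respect the pinning and have the same head as $P$. In each case $\cC$ is a simple class. It is a product of at most two stars, and $w$ is constant on it.

Every state outside $\cC$ is either a family with an unpinned head or a sibling pair with an unpinned member. In particular, it has an unpinned cold site. If $P\ne\emptyset$, the chain enters $\cC$ after the death of at most one head and then at most one sibling. This takes expected time at most $2$.

\subsection{Mixing times}

Suppose that $P=\emptyset$. A \emph{generation} starts at a singleton $\{x\}$. It lasts until $x$ dies and, if two children are left, until one of them dies. Its expected length is at most $3/2$. It ends \emph{up} if the slow child remains, \emph{down} if a fast child remains, and otherwise at $\emptyset$. From any start, the chain reaches a singleton or $\emptyset$ in expected time at most $3/2$.

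The lifetime $s$ of $x$ is exponential with mean $1$. Given $s$, the slow child and the fast children evolve independently. If the slow child $v$ exists and is unpinned, it is occupied at time $s$ with probability
\begin{equation}\label{eq:slowchild}
\frac{\phi_v}{1+\phi_v}(1-\e^{-s}),\qquad\text{whose mean over $s$ is }\frac{\phi_v}{2(1+\phi_v)}.
\end{equation}
If two children are left, each is the survivor with probability $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:spin}(3)]
Let $\bphi\in(0,\theta]^V$. By Markov's inequality and Lemma~\ref{lem:transfer}(1), it suffices to show that the chain enters $\cC$ in expected time $O(m)$. We may assume that $P=\emptyset$.

Let $p_{ij}$ be the probability that $x$ leaves $i$ slow and $j$ fast children, and let $p_1=p_{10}+p_{11}$. By \eqref{eq:slowchild}, $p_1\le\theta/(2(1+\theta))$. Given $s$, the slow child is present with probability at most $1/2$, independently of the fast children. Hence $p_{10}\le p_{00}$. The generation ends up with probability $u=(p_1+p_{10})/2$.

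Define $\Phi=k+A+2B$ on singletons of height $k$, and $\Phi(\emptyset)=0$. The expected change of $\Phi$ over a generation is
\begin{align*}
uA-(1-u-p_{00})B-p_{00}\Phi&\le u(A+B)-B-p_{00}(A+B)\\
&\le\frac{p_1}{2}(A+B)-B\le\frac{\theta(A+B)}{4(1+\theta)}-B.
\end{align*}
By \eqref{eq:AB} this is a negative constant. So the expected number of generations is $O(m)$, and so is the expected time to reach $\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spin}(4)]
Take $\bphi\equiv1$ and no pinning. Each generation increases the level, so the chain reaches $\emptyset$ in expected time $O(L)$. Lemma~\ref{lem:transfer}(1) gives $\Tmix(\mu)=O(nL)$.

For the lower bound, start from a site at $(1,m)$. Consider a generation that starts at $(t,k)$ with $t<L$ and $k>B$. A fast child is born at rate $N/2$ when none is present, and it dies at rate $1/2$. So no fast child is left with probability $3/(N+3)$. If $k+A\le m$, the generation ends up with probability at least $1/8$, by \eqref{eq:slowchild}. If $k+A>m$, the next height is at least $m-A-B$, unless the generation ends at $\emptyset$.

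Let $G_i$ be the height after $i$ generations, with $G_i=+\infty$ at $\emptyset$. Apply Lemma~\ref{lem:drift} with $g_0=B$ and $g_1=m-A-B$. The height drops to $B$ or below within $L-1$ generations with probability $O(1/L)$. The probability of reaching $\emptyset$ within these generations from a height above $B$ is at most $3L/N=0.03$. The sum of $L-1$ independent lifetimes exceeds $L/2$ with probability $1-o(1)$. So Lemma~\ref{lem:transfer}(2) applies with $\tau=L/2$, and $\Tmix(\mu)\ge nL/4$.

Finally, the least positive weight is $\eps_1^2$, and
\begin{equation}\label{eq:Z}
1\le\sum_Sw(S)\le1+n^3\eps\le2.
\end{equation}
Hence $\log\log(1/\mu_{\min})=\Theta(L)$.
\end{proof}

\subsection{The MLS constants}

Let $\kappa(x)=x\log x-x+1$. The following inequality moves entropy across the removal of a cold site.

\begin{lemma}\label{lem:pointwise}
There is an absolute constant $C$ such that, for $0<\delta\le1/16$, $0<x\le\delta^{-4}$ and $y>0$,
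\[
\kappa(x)\le C\,J(x,y)+C\,\delta^{-1/2}\kappa(y).
\]
\end{lemma}

\begin{proof}
Suppose first that $y\le2$. On $(0,8]$ the functions $\kappa(x)$ and $(\sqrt x-1)^2$ are within constant factors of each other, and always $J(x,y)\ge4(\sqrt x-\sqrt y)^2$. So for $x\le8$ the claim follows from the triangle inequality. For $x>8$ we have $J(x,y)\ge\frac34x\log\frac x2\ge\frac12x\log x\ge\frac12\kappa(x)$.

Now let $y>2$, so that $\kappa(y)\ge y/6$. If $x\ge\delta^{-1/4}y$, then $x\ge2y$ and
\[
J(x,y)\ge\frac x8\log\frac1\delta\ge\frac{x\log x}{32}\ge\frac{\kappa(x)}{32}.
\]
If $x<\delta^{-1/4}y$, then $\kappa(x)\le1+4x\log(1/\delta)\le1+16\delta^{-1/2}y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spin}(2)]
Let $\nu=\mu^\sigma$, and let $f>0$ satisfy $\E_\nu[f]=1$. Define
\[
\cD=\sum_S\sum_{v\in S\setminus P}\nu(S)\,J\big(f(S),f(S\setminus\{v\})\big).
\]
All ratios are at most $1$, so the right-hand side of \eqref{eq:mls-def} is at least $\cD/(2n)$. It suffices to prove that $\Ent_\nu[f]=O(\cD)$.

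Let $\nu_\cC$ be $\nu$ conditioned on $\cC$, let $\bar f=\E_{\nu_\cC}[f]$, and let $\Sigma=\sum_{S\notin\cC}\nu(S)\kappa(f(S))$. Since $\Ent_\nu[f]=\E_\nu[\kappa(f)]$,
\begin{equation}\label{eq:split}
\Ent_\nu[f]=\Sigma+\nu(\cC)\Ent_{\nu_\cC}[f]+\nu(\cC)\kappa(\bar f).
\end{equation}
We bound the three terms in turn.

For each $S\notin\cC$, remove an unpinned cold site to obtain $S'$, and let $\delta=\nu(S)/\nu(S')$. By \eqref{eq:cold} and \eqref{eq:Z}, we have $\delta\le\eps$ and
\[
f(S)\le\frac1{\nu(S)}\le\frac2{w(S)}\le\delta^{-4}.
\]
Apply Lemma~\ref{lem:pointwise} with $x=f(S)$ and $y=f(S')$, multiply by $\nu(S)=\delta\nu(S')$, and sum over $S\notin\cC$. Each $S'$ arises from at most $n$ sets $S$, so
\begin{equation}\label{eq:Sigma}
\Sigma\le C\cD+Cn\sqrt\eps\,\Ent_\nu[f].
\end{equation}
The same count gives $\nu(\cC)\ge1-n\eps\ge1/2$.

For the second term we use the identity
\begin{equation}\label{eq:variational}
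\Ent_\pi[f]=\min_{y>0}\E_\pi\big[y\,\kappa(f/y)\big].
\end{equation}
On a star, take $y$ to be the value of $f$ at the empty state, and use $y\kappa(x/y)\le J(x,y)$. Entropy tensorizes over the product of stars, so $\nu(\cC)\Ent_{\nu_\cC}[f]\le\cD$.

For the third term, note that $\nu(\cC)(1-\bar f)=\sum_{S\notin\cC}\nu(S)(f(S)-1)$. The elementary bounds $\kappa(x)\le(x-1)^2\le2(x+1)\kappa(x)$ and the Cauchy--Schwarz inequality give
\[
\nu(\cC)\kappa(\bar f)\le2\Big(\sum_{S\notin\cC}\nu(S)(f(S)-1)\Big)^2\le2\cdot2\Sigma\cdot\E_\nu[f+1]=8\Sigma.
\]

Thus \eqref{eq:split} yields $\Ent_\nu[f]\le\cD+9\Sigma$. Since $n\sqrt\eps=1/n$, the entropy term in \eqref{eq:Sigma} can be absorbed for large $n$. This proves $\rmin(\mu)=\Omega(1/n)$.

For $\mu^{(\theta)}$ we use the perturbation argument of Holley and Stroock \cite{HS87}. Passing from $\mu^\sigma$ to $(\mu^{(\theta)})^\sigma$ changes each probability by a factor in $[\theta^3,\theta^{-3}]$. The same is true of $\cD$ and, by \eqref{eq:variational}, of the entropy. All ratios remain at most $1$. Hence $\rmin(\mu^{(\theta)})=\Omega(1/n)$.
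\end{proof}

\end{document}
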